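# Time-Varying Poisson Autoregression: Estimation at the Optimal Super-Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the score-driven time-varying Poisson autoregression (TV-PAR) of Angelini, Cavaliere, D'Innocenzo and De Angelis (2022), for which root-$T$ asymptotic normality was stated under contraction conditions. We show that the log-intensity has tail index $1/2$ throughout the parameter space, so the counts have no moments and the Fisher information is infinite. We maximize the likelihood over the parameters and the unknown initial state, subject to a bound on the deviance residuals. For every $\epsilon>0$, the estimation error is almost surely eventually below $\exp(-T^{2-\epsilon})$. No invertibility, contraction or moment condition is required. The exponent $2$ is optimal: no estimator attains $\exp(-cT^2)$ locally uniformly, for any $c>0$. We also give finite-sample confidence regions that shrink at the same rate as the estimation error.

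## 1. Introduction

Observation-driven Poisson models are a standard tool for time series of counts. Davis et al. (2003, 2005) drive the log-intensity by standardized prediction errors and develop likelihood theory in a special case. Fokianos et al. (2009) establish asymptotic normality for linear and nonlinear Poisson autoregressions, and Agosto et al. (2016) add covariates. Within the score-driven framework of Creal et al. (2013) and Harvey (2013), Blasques et al. (2019) let the coefficient of the score vary with the product of consecutive scores. Lillo et al. (2026) interpret this update as online learning and obtain regret bounds.

Angelini et al. (2022) bring the same update to counts. Their Theorems 3.1 and 3.2 state that the maximum likelihood estimator (MLE) is strongly consistent and asymptotically normal at rate $\sqrt T$, under contraction conditions on the filter. To our knowledge this is the only asymptotic theory for the model. One of its hypotheses cannot be satisfied, and the moment bounds on which it rests fail (Remark 1). General consistency theorems, such as those of Straumann and Mikosch (2006), Douc et al. (2013) and Blasques et al. (2018), require a filter that forgets its starting value. The usual Lipschitz criterion for this is unavailable here, because the update has an infinite Lipschitz constant at every positive count.

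In this paper we determine the rate at which the model can be estimated. A likelihood estimator recovers all five parameters, and the current state, with error at most $\exp(-T^{2-\epsilon})$. This holds at every parameter value and from every initial state, and a lower bound shows that the exponent cannot be improved. The reason is that a sample of size $T$ contains bursts in which $\log y_t$ is of order $T^{2-o(1)}$. Such a count reveals its own intensity to about that many digits. The difficulty is to turn these measurements into information on the parameters when the filter may be unstable.

Several ingredients have precedents. Wintenberger (2013) and Blasques et al. (2018) maximize the likelihood over a data-dependent region. Their region enforces empirical contraction, whereas ours excludes gross outliers. Autoregressions with logarithmic tails are studied by Zeevi and Glynn (2004); here such tails are generated by Poisson noise alone. It is well known that infinite information permits rates faster than $\sqrt T$; see Sarantsev (2026) for recent examples. The determinant argument in Lemma 3.4 is adapted from stochastic regression (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011), and the lower bound uses Le Cam's two-point method.

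Section 2 presents the model and its stochastic properties. Section 3 contains the estimation theory, Section 4 treats finite-sample inference, and Section 5 concludes. All proofs are in Appendix A.

## 2. The time-varying Poisson autoregression

Let $\{y_t\}_{t\ge1}$ be a count process with filtration $\mathcal F_t$, and write

$$y_t\mid\mathcal F_{t-1}\sim \mathrm{Pois}(\lambda_t),\qquad f_t=\log\lambda_t,\qquad e_t=y_t/\lambda_t-1.$$

The TV-PAR model is

$$f_{t+1}=\omega+\beta f_t+\alpha_{t+1}e_t,\qquad \alpha_{t+1}=\delta+\phi\alpha_t+\kappa e_te_{t-1}. \tag{1}$$

As in the asymptotic theory of Angelini et al. (2022), there are no covariates, and $\theta=(\omega,\beta,\delta,\phi,\kappa)$ ranges over a compact set

$$\Theta\subset\mathcal P=\{\theta\in\mathbb R^5:\ 0<\beta<1,\ |\phi|<1,\ \kappa>0\}.$$

We make no other assumption on the parameters.

Put $a_t=\delta+\phi\alpha_t$ and $b_t=\kappa e_{t-1}$, so that $\alpha_{t+1}=a_t+b_te_t$. The state $x_t=(f_t,a_t,b_t)$ is a Markov chain. A count $y$ sends $z=(\theta,f,a,b)\in\mathbb R^8$ to $\Phi_y(z)=(\theta,f',a',b')$, where

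$$\eta=ye^{-f}-1,\qquad f'=\omega+\beta f+a\eta+b\eta^2,\qquad a'=\delta+\phi(a+b\eta),\qquad b'=\kappa\eta. \tag{2}$$

The data are generated from $z_0=(\theta_0,x_1)$, with $\theta_0\in\Theta$ and $x_1\in\mathbb R^3$ arbitrary. The almost sure statements below extend to random $x_1$ by conditioning, and so cover stationary solutions.

**Proposition 1.** *Let $V(x)=1+|f|^{1/2}+|a|+|b|$. There are $C_*<\infty$ and $\rho<1$, depending only on $\Theta$, such that*

$$\mathbb E[V(x_{t+n})\mid\mathcal F_{t-1}]\le C_*\{1+\rho^nV(x_t)\},\qquad n\ge0 .$$

*The model has a strictly stationary and ergodic solution, and $\mathbb E V(x_t)\le C_*$ in every stationary solution.*

The exponent $1/2$ in $V$ is sharp.

**Proposition 2.** *For each $t\ge4$, and for each $t$ in a stationary solution,*

$$\mathbb P(f_t>H)=H^{-1/2+o(1)}\qquad\text{as }H\to\infty.$$

*Hence $\mathbb E\lambda_t^r=\mathbb Ey_t^r=\infty$ for all $r>0$. Moreover, for fixed $x_1$ and all large $T$, the Fisher information is infinite in every direction:*

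$$\sum_{t\le T}\mathbb E\big[\lambda_t(v^\top\nabla_\theta f_t)^2\big]=\infty\qquad\text{for all }v\ne0.$$

Three observations suffice to produce a burst. A zero makes $b$ negative. A large count $j$ then drives $f$ down to about $-Rj^2$, where $R=-be^{-2f}$, and makes $b$ positive. A count of one now has probability about $e^{-Rj^2}$. Its innovation is about $e^{Rj^2}$, and it enters (2) squared.

**Remark 1.** Proposition 2 contradicts the moment assertions in Propositions 1 and 2 of Angelini et al. (2022). Their estimation theorems also assume their condition (14). That condition bounds $\exp\{\bar\alpha_{t+1}(cy-1)\}$ uniformly over $y\in\mathbb N_0$, where $c>0$ and

$$\bar\alpha_{t+1}=\delta+\phi\bar\alpha_t+\kappa(cy_t-1)(cy_{t-1}-1).$$

Since $\kappa>0$, we have $\bar\alpha_{t+1}>0$ with positive probability, and the supremum is then infinite. We use none of their results. $\square$

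## 3. Maximum likelihood estimation

We treat the initial state as unknown. For $z=(\theta,x)$, run (2) on the data starting from $z$. Denote the resulting quantities by $\hat x_t(z)$, $\hat f_t$, $\hat\lambda_t$, $\hat e_t$ and $\hat\alpha_t$, and let

$$\Delta_t(z)=(\theta-\theta_0,\ \hat x_t(z)-x_t).$$

The log-likelihood $L_T(z)=\sum_{t\le T}(y_t\hat f_t-\hat\lambda_t)$ equals $-\sum_{t\le T}d_t(z)$ up to a term free of $z$. Here

$$d_t(z)=d(y_t,\hat\lambda_t),\qquad d(y,\lambda)=y\log(y/\lambda)-y+\lambda\ge0,$$

so $d_t(z)$ is half the squared deviance residual. Define

$$\mathcal Z_T=\Theta\times\{x:\|x\|\le T\},\qquad \mathcal C_T(D)=\Big\{z\in\mathcal Z_T:\max_{t\le T}d_t(z)\le D\Big\},\qquad \mathcal C_T=\mathcal C_T(3\log T).$$

Our estimator is

$$\hat z_T=(\hat\theta_T,\hat x_{1,T})\in\operatorname*{argmax}_{z\in\mathcal C_T}L_T(z), \tag{3}$$

defined arbitrarily if $\mathcal C_T$ is empty. An unrestricted maximizer over $\mathcal Z_T$ solves (3) whenever its deviance residuals are at most $\sqrt{6\log T}$ in absolute value.

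Below, *with high probability* means with probability at least $1-CT^{-2}$ for all large $T$, uniformly over $\theta_0\in\Theta$ and bounded sets of $x_1$. Such events hold almost surely for all large $T$, by the Borel–Cantelli lemma.

We begin with identification. A *word* $w$ is a finite string of counts, and $\Phi_w$ is the corresponding composition of the maps (2). Write $(f^w,a^w,b^w)$ for the state part of $\Phi_w(z)$, and set

$$R(z)=-be^{-2f},\qquad R^w=R\circ\Phi_w .$$

The height of a burst that follows $w$ measures $R^w$. Finitely many such measurements determine $z$.

**Lemma 3.1.** *For every compact $\mathcal Z\subset\mathcal P\times\mathbb R^3$ there are $c>0$ and a finite set $W$ of words ending in $0$ such that, for all $z,\tilde z\in\mathcal Z$ and $v\in\mathbb R^8$,*

$$\max_{w\in W}|R^w(z)-R^w(\tilde z)|\ge c\|z-\tilde z\|,\qquad \max_{w\in W}|v^\top\nabla R^w(z)|\ge c\|v\|.$$

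The decay of a single high burst determines $\omega$ and $\beta$.

**Lemma 3.2.** *Let $\epsilon>0$. With high probability, every $z\in\mathcal C_T(3T\log T)$ satisfies*

$$|\omega-\omega_0|+|\beta-\beta_0|\le\exp(-T^{2-\epsilon}).$$

The other parameters require control of the filter. In place of invertibility, we show that the data contain stretches which bring the filters of all $z\in\mathcal C_T$ close to explicit states (Lemma A.4). This gives a preliminary global bound.

**Lemma 3.3.** *With high probability, every $z\in\mathcal C_T$ satisfies $\|\theta-\theta_0\|\le C(\log T)^{-1/4}$.*

The next lemma raises the precision from $e^{-h}$ to $e^{-3h/2}$, using only slightly more than $\sqrt h$ observations. Let $K=\{V\le C_0\}$, where $C_0$ is a large constant fixed in Appendix A. Call a random time $s$ *predictable* if $\{s=t\}\in\mathcal F_{t-1}$ for all $t$.

**Lemma 3.4.** *Fix $\gamma\in(0,1/10]$, let $h$ be large, and let $s$ be predictable with $x_s\in K$. There are a predictable $s'\in[s,s+h^{1/2+2\gamma}]$ and an event in $\mathcal F_{s'-1}$, of conditional probability at least $1-C/h$ given $\mathcal F_{s-1}$, with the following property. On this event $x_{s'}\in K$ and, for every $z$,*

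$$\|\Delta_s(z)\|\le e^{-h}\ \text{ and }\ \max_{s\le t<s'}d_t(z)\le\exp(h^{1+\gamma}/2)\quad\Longrightarrow\quad\|\Delta_{s'}(z)\|\le e^{-3h/2}.$$

Iterating this step yields our main result.

**Theorem 3.1.** *Let $\epsilon>0$. With high probability, $z_0\in\mathcal C_T$ and*

$$\sup_{z\in\mathcal C_T}\ \max_{T/2\le t\le T+1}\|\Delta_t(z)\|\le\exp(-T^{2-\epsilon}).$$

*In particular, for every $\theta_0\in\Theta$ and every initial state,*

$$\exp(T^{2-\epsilon})\,\|\hat\theta_T-\theta_0\|\xrightarrow{a.s.}0,\qquad \exp(T^{2-\epsilon})\,\|\hat x_{T+1}(\hat z_T)-x_{T+1}\|\xrightarrow{a.s.}0 .$$

The same rate carries over to the likelihood without the deviance bound, in two forms.

**Theorem 3.2.** *Let $\epsilon>0$ and $c_0>0$. Almost surely, for all large $T$, every $z\in\mathcal Z_T$ with $L_T(z)\ge L_T(z_0)$ satisfies:*

*(i) $|\omega-\omega_0|+|\beta-\beta_0|\le\exp(-T^{2-\epsilon})$;*

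*(ii) $\|\theta-\theta_0\|\le\exp(-T^{2-\epsilon})$, provided that $\|z-z_0\|\le T^{-c_0}$.*

Part (i) applies to the unrestricted global MLE. For part (ii), suppose that $x_1$ is known. Then any maximizer of $L_T(\cdot,x_1)$ over $\{\theta\in\Theta:\|\theta-\hat\theta_T\|\le1/T\}$ attains the rate, and it eventually solves the likelihood equations if $\theta_0$ is interior. Part (ii) also shows that the correctly initialized MLE cannot have a nondegenerate root-$T$ limit.

Finally, the exponent $2$ cannot be reached by any method. Let $\mathbb P^T_\theta$ be the law of $(y_1,\dots,y_T)$ started from $(\theta,x_1)$.

**Theorem 3.3.** *Let $c_0>0$. If $\|\theta_T-\theta_0\|=O(e^{-c_0T^2})$, then $\|\mathbb P^T_{\theta_T}-\mathbb P^T_{\theta_0}\|_{TV}\to0$. Consequently, even when $x_1$ is known, every estimator $\check\theta_T$ and every coordinate $i$ satisfy*

$$\liminf_{T\to\infty}\ \sup_{\|\theta-\theta_0\|\le3e^{-c_0T^2}}\mathbb P_\theta^T\big(|\check\theta_{T,i}-\theta_i|>e^{-c_0T^2}\big)\ge\tfrac12 .$$

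**Remark 2.** The estimator (3) differs from that of Angelini et al. (2022), who fix an arbitrary starting value and impose no deviance bound. We make no claim about a filter started at a wrong fixed value. For the unrestricted global MLE, consistency of the estimates of $(\delta,\phi,\kappa)$ remains open. We do not derive a limit distribution. $\square$

## 4. Finite sample inference

Since the information is infinite, the usual standard errors have no asymptotic justification. The sets $\mathcal C_T(D)$ provide an alternative. For $p\in(0,1)$, let $\mathcal S_T(p)$ be the projection of $\mathcal C_T(\log(2T/p))$ on $\Theta$.

**Proposition 3.** *For every $T\ge\|x_1\|$, $\mathbb P(\theta_0\in\mathcal S_T(p))\ge1-p$. For every $\epsilon>0$, almost surely $\mathcal S_T(p)$ has diameter at most $\exp(-T^{2-\epsilon})$ for all large $T$.*

The coverage statement holds in finite samples, whereas the rate is asymptotic. The rate is produced by extremely large counts and says little about samples in which no burst has occurred.

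## 5. Conclusion

The minimax estimation error in the TV-PAR model is $\exp(-T^{2+o(1)})$. It is attained by a likelihood estimator over the whole parameter region, without knowledge of the initial state and without invertibility. The mechanism responsible also leaves the counts without moments, which should be weighed when the model is used for simulation or multi-step forecasting. Open questions include the removal of the deviance bound for $(\delta,\phi,\kappa)$, the limit law of the likelihood ratio, and the inclusion of covariates.

## Appendix A. Proofs

### Notation

Constants $C,c>0$ and $\rho<1$ may change from line to line. They depend only on $\Theta$, on a bound for $\|x_1\|$, and on fixed exponents or compact sets. Time-indexed quantities without hats belong to the true process, and $z_t=(\theta_0,x_t)$ for $t\ge1$. We write $\ell=\log T$ and assume without loss of generality that $\epsilon<1/2$. The auxiliary Lemmas A.1–A.4 are at the end.

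For positive counts, put

$$g_t=\log y_t,\qquad r_t=g_t-\hat f_t,\qquad \xi_{t+1}(\theta)=g_{t+1}-\omega-\beta g_t.$$

Then $\hat e_t=e^{r_t}-1$, and (1) gives

$$r_{t+1}=\xi_{t+1}(\theta)+\beta r_t-\hat\alpha_{t+1}(e^{r_t}-1). \tag{A.1}$$

The map $\Phi_0$ is affine in the state, with a triangular linear part whose diagonal is $(\beta,\phi,0)$. Its fixed point $x^*(\theta)$ is Lipschitz on $\Theta$. We take $C_0\ge4C_*$ so large that $K$ contains $x_1$ and the unit balls around all $x^*(\theta)$, $\theta\in\Theta$. By Proposition 1 and Markov's inequality, the event

$$G_T=\Big\{\max_{t\le T+1}V(x_t)\le T^3\Big\}$$

holds with high probability.

An *experiment* of duration at most $n$ is an event determined by the past and the next $n$ observations. It *succeeds* if it occurs. We use the following device repeatedly.

**Repetition.** Suppose that an experiment has conditional probability at least $p$ whenever it starts from a state in $K$. If $V(x_t)\le M$, with $M\ge2$, Proposition 1 shows that $x_{t+q}\in K$ with conditional probability at least $1/2$, for $q=\lceil C\log M\rceil$. Take $N$ consecutive blocks of length $q+n$. In each block, wait $q$ steps and start the experiment if the state is in $K$. Successive conditioning gives

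$$\mathbb P(V\le M\text{ at the start of every block, and no success})\le e^{-Np/2}. \tag{A.2}$$

### Proof of Proposition 1

We have $\mathbb E[|e_t|\mid\mathcal F_{t-1}]\le2$, whatever the intensity. Writing $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, (2) yields

$$\begin{aligned}
\mathbb E_t|b_{t+1}|&\le2\kappa_0,\\
\mathbb E_t|a_{t+1}|&\le|\delta_0|+|\phi_0|(|a_t|+2|b_t|),\\
\mathbb E_t|f_{t+1}|^{1/2}&\le|\omega_0|^{1/2}+\beta_0^{1/2}|f_t|^{1/2}+(2|a_t|)^{1/2}+2|b_t|^{1/2}\\
&\le C+\beta_0^{1/2}|f_t|^{1/2}+|a_t|+|b_t|.
\end{aligned}$$

This system is triangular with diagonal $(0,|\phi_0|,\beta_0^{1/2})$. Iterating it proves the drift bound.

The chain is Feller, because (2) is continuous and the Poisson law is continuous in total variation. Its marginal laws are tight by the drift bound. The Krylov–Bogoliubov theorem therefore gives an invariant law, and ergodic decomposition gives an ergodic one. The count $y_t$ is a function of $(x_t,x_{t+1})$, so it is stationary and ergodic as well.

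For any invariant law, $\mathbb E\min(V,M)\le\mathbb E\min\{C_*(1+\rho^nV),M\}$. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathbb EV\le C_*$. $\square$

### Proof of Proposition 2

Proposition 1 gives $\mathbb P(f_t>H)\le CH^{-1/2}$. For the lower bound, $x_{t-3}$ lies in some compact set with positive probability. A zero then has probability bounded below and leads to a compact set on which $b=-\kappa_0$. Lemma A.3(ii) now applies.

The moment statements follow, since $\mathbb E[y_t^r\mid\mathcal F_{t-1}]\ge c\lambda_t^r$ when $\lambda_t$ is large. Finally, apply Lemma A.3(iii) at time $1$ to the vector $(v,0)$. For $T>q_0$, the information in direction $v$ is at least $H^{-1}e^H\|v\|^2$ for every large $H$. $\square$

### Proof of Lemma 3.1

Let $u$ be any word, possibly empty, and let $\eta=ye^{-f^u}-1$. Then

$$f^{uy}=\omega+\beta f^u+a^u\eta+b^u\eta^2,\qquad a^{uy}=\delta+\phi(a^u+b^u\eta),\qquad R^{uy}=-\kappa\eta e^{-2f^{uy}}. \tag{A.3}$$

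Furthermore,

$$\log R^{uy0}=\log\kappa-2(\omega+\beta f^{uy}-a^{uy}+\kappa\eta)$$

is a polynomial in $y$ in which $y^2$ has coefficient $2\beta R^u$.

*Injectivity.* Suppose that $R^w(z)=R^w(\tilde z)$ for all $w$ ending in $0$, and mark by a tilde the quantities computed from $\tilde z$. Comparing coefficients gives $\beta R^u=\tilde\beta\tilde R^u$ for all $u$. Taking $u=0$, for which $R^u>0$, gives $\beta=\tilde\beta$. Hence $R^u=\tilde R^u$ for every word $u$.

By (A.3), for large $y$,

$$\frac{\kappa\eta}{\tilde\kappa\tilde\eta}=\exp\{2(f^{uy}-\tilde f^{uy})\}.$$

The left side has a finite positive limit as $y\to\infty$, so the polynomial $f^{uy}-\tilde f^{uy}$ is constant. The affine functions $\eta$ and $\tilde\eta$ are therefore proportional. They have the same root, so $f^u=\tilde f^u$ for all $u$.

Now $R^0=\tilde R^0$ gives $\kappa=\tilde\kappa$. Comparing coefficients of $\eta$ in the first identity of (A.3) gives $\omega=\tilde\omega$, $a^u=\tilde a^u$ and $b^u=\tilde b^u$ for all $u$. The second identity, with $u=0$ and $b^0=-\kappa\ne0$, gives $\phi=\tilde\phi$ and $\delta=\tilde\delta$. The empty word gives equality of the states, so $z=\tilde z$.

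*Full rank.* Let a dot denote the derivative in direction $v$, and suppose that $\dot R^w=0$ for all $w$ ending in $0$. The same coefficient shows that $\beta R^u$ has zero derivative for all $u$. Hence $\dot\beta=0$, and $\dot R^u=0$ for all $u$.

The equation $\dot R^{uy}=0$ is the polynomial identity

$$\dot\kappa\eta-\kappa(1+\eta)\dot f^u=2\kappa\eta\dot f^{uy}.$$

Setting $\eta=0$ gives $\dot f^u=0$ for all $u$, and then $\dot\kappa=0$. Differentiating the first two identities of (A.3) gives $\dot\omega=\dot a^u=\dot b^u=0$, and then $\dot\phi=\dot\delta=0$. Thus $v=0$.

*Compactness.* A finite cover of $\mathcal Z\times\{\|v\|=1\}$ gives a finite set of words satisfying the second inequality. By Taylor's formula, these words satisfy the first inequality for $\|z-\tilde z\|\le c'$, for some $c'>0$. The pairs at distance at least $c'$ form a compact set, and by injectivity finitely many further words separate them. $\square$

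### Proof of Lemma 3.2

Let $H=T^{2-\epsilon/2}$. Consider the experiment that requires a word from Lemma A.3(iii), leading to a time $\tau$ with $f_\tau\ge H$, followed by

$$|e_t|\le2\lambda_t^{-1/2},\qquad t=\tau,\tau+1,\tau+2.$$

By Chebyshev's inequality, each of these three requirements has conditional probability at least $3/4$. The experiment therefore has bounded duration and probability at least $cT^{-1+\epsilon/8}$. By (A.2) with $M=T^3$, with high probability it succeeds before time $T$ and $G_T$ holds.

On $G_T$ we have $|\alpha_t|\le CT^6$ and $f_\tau\le T^6$. Hence $f_{t+1}=\omega_0+\beta_0f_t+o(1)$ for $t=\tau,\tau+1$. It follows that the three counts exceed $e^{cH}$, that $g_\tau-g_{\tau+1}\ge1$, and that $g_\tau\le2T^6$.

For $z\in\mathcal C_T(3T\ell)$, Lemma A.1 gives $|r_t|\le e^{-cH}$ at the three times, and $|\hat\alpha_{t+1}|\le Ce^{6T\ell}$. Since $T\ell=o(H)$, (A.1) gives $|\xi_{t+1}(\theta)|\le e^{-cH}$ for $t=\tau,\tau+1$. The same bound holds for $\theta_0$, by (A.1) for the true process. Therefore

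$$|(\omega-\omega_0)+(\beta-\beta_0)g_t|\le2e^{-cH},\qquad t=\tau,\tau+1.$$

Solving these two relations gives $|\omega-\omega_0|+|\beta-\beta_0|\le CT^6e^{-cH}$. $\square$

### Proof of Lemma 3.3

Take $W$ from Lemma 3.1 with $\mathcal Z=\Theta\times K$, and let $m=\lceil\ell^{1/4}\rceil$. For each $w\in W$, consider the following experiment:

1. the reset of Lemma A.4, leading to a time $s$;
2. the word $w$ and then the counts $m,1$, leading to a time $\tau$;
3. the requirement $|e_\tau|\le2\lambda_\tau^{-1/2}$.

By Lemmas A.3 and A.4, it has duration $O(\ell)$ and probability at least $\exp(-C\ell^{9/10})$. By (A.2), with high probability each of these finitely many experiments succeeds before time $T$. We may also assume the conclusion of Lemma 3.2, so that Lemma A.4 applies to all $z\in\mathcal C_T$.

Fix such a $z$, and consider a success for $w$. Since $f_\tau\ge e^{cm^2}$, Lemma A.1 gives $|\hat f_\tau-f_\tau|\le1$. Both $x_s$ and $\hat x_s$ lie in $K$. Applying Lemma A.3(i) to both paths, after the word $w$, gives

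$$|R^w(\theta,\hat x_s)-R^w(\theta_0,x_s)|\le C/m.$$

By Lemma A.4 we may replace $\hat x_s$ and $x_s$ by $x^*(\theta)$ and $x^*(\theta_0)$, at a cost of $C/\ell$. The resulting inequality holds for every $w\in W$, so Lemma 3.1 yields $\|\theta-\theta_0\|\le C/m$. $\square$

### Proof of Lemma 3.4

Let $n=\lfloor h^{1/2+2\gamma}\rfloor$ and $H=h^{1+\gamma}$. Let $J_t$ be the Jacobian of $\Phi_{y_{t-1}}\circ\cdots\circ\Phi_{y_s}$ at $z_s$, and let $p_t^\top$ be its row corresponding to $f$.

By Proposition 1, $V(x_t)\le h^2$ throughout $[s,s+n]$, except with conditional probability at most $C/h$. As long as this bound holds, Lemma A.2 gives

$$\|J_t\|\le e^{o(h)},\qquad \|\Delta_t-J_t\Delta_s\|\le e^{-2h+o(h)}\quad\text{whenever }\|\Delta_s\|\le e^{-h}. \tag{A.4}$$

*A procedure that does not depend on $z$.* Start with the $8\times8$ matrix $S=e^{-1.8h}I$. Divide $[s,s+n]$ into blocks of length $O(\log h)$ as in (A.2), with $M=h^2$. Whenever the waiting period of a block ends at a time $t$ with $x_t\in K$, proceed as follows.

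- If $\|J_tS^{-1/2}\|\le e^{0.3h}$, stop and set $s'=t$.
- Otherwise, choose $v$ with $v^\top Sv=1$ and $\|J_tv\|>e^{0.3h}$. Take the word that Lemma A.3(iii) assigns to $z_t$, $J_tv$ and $H$. Call the trial a success if this word occurs and, at the next time $\tau$, $|e_\tau|\le2\lambda_\tau^{-1/2}$. After a success, replace $S$ by $S+p_\tau p_\tau^\top$.

All choices can be made measurably. If the procedure does not stop, set $s'=s+n$. The event of the lemma is that it stops and that $V(x_t)\le h^2$ on $[s,s']$.

*The procedure stops.* Taking $\zeta=\gamma/4$ in Lemma A.3(iii) shows that each trial succeeds with probability at least $h^{-1/2-\gamma}$. At a success, the chain rule gives $|p_\tau^\top v|\ge\|J_tv\|>e^{0.3h}$. By the Cauchy–Schwarz inequality, $\det S$ is then multiplied by

$$1+p_\tau^\top S^{-1}p_\tau\ge e^{0.6h}.$$

Initially $\det S=e^{-14.4h}$. After $25$ successes we would have $\det S\ge e^{0.6h}$, whereas (A.4) gives $\det S\le e^{o(h)}$. So at most $24$ successes occur while $V\le h^2$.

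Split the blocks into $25$ consecutive groups. By (A.2), the probability that $V\le h^2$ throughout and that some group passes with neither a stop nor a success is at most $25\exp(-ch^\gamma/\log h)$. The event therefore has the stated probability.

*The bound at the stopping time.* Let $z$ satisfy the two hypotheses. At each recorded time $\tau$ we have $\lambda_\tau\ge e^H$ and $d_\tau(z)\le e^{H/2}$. Lemma A.1 gives $|\hat f_\tau-f_\tau|\le Ce^{-H/4}$, so (A.4) gives $|p_\tau^\top\Delta_s|\le e^{-1.9h}$. Hence

$$\Delta_s^\top S\Delta_s\le e^{-3.8h}+24e^{-3.8h}.$$

The stopping rule and (A.4) now give

$$\|\Delta_{s'}\|\le5e^{0.3h}e^{-1.9h}+e^{-2h+o(h)}\le e^{-3h/2}.\qquad\square$$

### Proof of Theorem 3.1

By Lemma A.1(i), $z_0\in\mathcal C_T$ with probability at least $1-2T^{-2}$ once $T\ge\|x_1\|$.

Let $\gamma=\epsilon/20$. By a *chain from level $h_0$* we mean successive applications of Lemma 3.4 with $h_i=(3/2)^ih_0$, each starting at the time where the previous one stopped. All steps succeed with conditional probability at least $1-C/h_0$. The number of observations needed to reach a level $h_i\ge2T^{2-\epsilon}$ is at most

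$$CT^{(2-\epsilon)(1/2+2\gamma)}\le T^{1-\epsilon/4}. \tag{A.5}$$

Consider the experiment consisting of the reset of Lemma A.4, followed by a chain from $h_0=\frac15\log\ell$ up to that level. It has duration at most $2T^{1-\epsilon/4}$ and probability at least $\frac12\exp(-C\ell^{9/10})=T^{-o(1)}$. At least $cT^{\epsilon/4}$ blocks fit in $[1,T/2]$. By (A.2), with high probability one such experiment succeeds there. We may also assume $G_T$ and the conclusions of Lemmas 3.2 and 3.3.

Let $z\in\mathcal C_T$. At the time $s$ that follows the reset, Lemmas 3.3 and A.4 give

$$\|\Delta_s(z)\|\le C\|\theta-\theta_0\|+2/\ell\le C\ell^{-1/4}\le e^{-h_0}.$$

Also $d_t(z)\le3\ell\le\exp(h_0^{1+\gamma}/2)$ for all $t\le T$. Every step of the chain therefore applies to $z$, and

$$\|\Delta_{s'}(z)\|\le\exp(-2T^{2-\epsilon})$$

at its final time $s'\le T/2$. On $G_T$, Lemma A.2 shows that this error grows by a factor of at most $e^{CT\ell}$ up to time $T+1$. This proves the uniform bound. The almost sure limits follow by applying it with $\epsilon/2$. $\square$

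### Proof of Theorem 3.2

Almost surely, $z_0\in\mathcal C_T$ for all large $T$. Then $L_T(z)\ge L_T(z_0)$ implies $\sum_{t\le T}d_t(z)\le3T\ell$, so $z\in\mathcal C_T(3T\ell)$. Part (i) follows from Lemma 3.2.

For part (ii), let $\gamma=\epsilon/20$. For each large integer $k$, run an infinite chain from level $2^k$, starting at time $1$. It fails with probability at most $C2^{-k}$. Hence, almost surely, these chains succeed for all large $k$.

Given $T$, choose $k$ with $2^k\le c_0\ell<2^{k+1}$, and put $h_0=2^k$. Then $\|\Delta_1(z)\|\le T^{-c_0}\le e^{-h_0}$, and $3T\ell\le\exp(h_0^{1+\gamma}/2)$ for large $T$. By (A.5), the chain reaches level $2T^{2-\epsilon}$ before time $T$, which proves (ii). $\square$

### Proof of Theorem 3.3

We first show that $\{|f_t|^{1/2}\}_{t\ge1}$ is uniformly integrable. With $U_t=|b_t|^{1/2}|e_t|$,

$$|f_{t+1}|^{1/2}\le\beta_0^{1/2}|f_t|^{1/2}+|\omega_0|^{1/2}+|a_te_t|^{1/2}+U_t .$$

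The variables $|a_te_t|^{1/2}$ are bounded in $L^2$. Since $\mathbb E[e_t^2\mid\mathcal F_{t-1}]=1/\lambda_t$, we also have, for every $M$,

$$\mathbb E[U_t^2;\,V(x_t)\le M]\le Me^{M^2},\qquad \mathbb E[U_t;\,V(x_t)>M]\le2M^{-1/2}\,\mathbb EV(x_t).$$

Thus $\{U_t\}$ is uniformly integrable. Geometrically weighted sums preserve uniform integrability, which proves the claim. A union bound now gives $\max_{t\le T}|f_t|=o_P(T^2)$.

Let $A_t\in\mathcal F_{t-1}$ be the event that $f_k\le c_0T^2/2$ and $V(x_k)\le T^3$ for all $k\le t$. Then $\mathbb P(A_T)\to1$. On $A_t$, Lemma A.2 applied to $z=(\theta_T,x_1)$ gives

$$|\hat\lambda_t-\lambda_t|\le C\exp(c_0T^2/2+CT\ell-c_0T^2)\le e^{-c_0T^2/3}.$$

Couple the two count processes maximally, one observation at a time. Two Poisson laws differ in total variation by at most the difference of their means. Therefore

$$\|\mathbb P^T_{\theta_T}-\mathbb P^T_{\theta_0}\|_{TV}\le\mathbb P(A_T^c)+Te^{-c_0T^2/3}\to0.$$

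For the last assertion, let $\theta_T$ differ from $\theta_0$ by $3e^{-c_0T^2}$ in coordinate $i$. An estimate cannot lie within $e^{-c_0T^2}$ of both values. The two error probabilities therefore sum to at least $1-o(1)$. $\square$

### Proof of Proposition 3

Coverage follows from Lemma A.1(i) and a union bound over $t\le T$. For large $T$ we have $\log(2T/p)\le3\ell$, so Theorem 3.1, applied with $\epsilon/2$, bounds the diameter. $\square$

### Auxiliary lemmas

**Lemma A.1.** *Let $Y\sim\mathrm{Pois}(\lambda)$.*

*(i) $\mathbb P(d(Y,\lambda)>D)\le2e^{-D}$ for all $D>0$.*

*(ii) For large $\lambda$ and $\sigma=\pm1$, $\mathbb P\big(1\le\sigma(Y-\lambda)/\sqrt\lambda\le2\big)\ge c$.*

*(iii) If $y_t\ge1$ and $d_t(z)\le D$, then $|\hat e_t|\le e^{1+D/y_t}$. If also $D<y_t/3$, then $|r_t|\le(3D/y_t)^{1/2}$.*

*(iv) If $D\ge\ell$ and $z\in\mathcal C_T(D)$, then $|\hat\alpha_{t+1}|\le Ce^{2D}$ for all $t\le T$.*

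*Proof.* Part (i) is the Chernoff bound applied to each tail, and (ii) follows from the central limit theorem. For (iii), use $d_t(z)=y_t(r_t-1+e^{-r_t})$ and

$$r-1+e^{-r}\ge\max\{r-1,\ \min(r^2,1)/3\}.$$

For (iv), note that $\hat e_t=-1$ when $y_t=0$, so $|\hat e_t|\le e^{1+D}$ for all $t\le T$. Since $\|x\|\le T\le e^D$, we have $|\hat\alpha_2|\le Ce^{2D}$. Now iterate (1). $\square$

**Lemma A.2.** *Suppose that $V(x_t)\le M$ for $s\le t\le s+n$, where $M\ge2$. Let $J_t$ be the Jacobian of $\Phi_{y_{t-1}}\circ\cdots\circ\Phi_{y_s}$ at $z_s$, and let $Q=M^C$ with $C$ large enough. For these $t$ we have $\|J_t\|\le Q^n$. If $Q^n\|\Delta_s\|\le1$, then also*

$$\|\Delta_t\|\le Q^n\|\Delta_s\|,\qquad \|\Delta_t-J_t\Delta_s\|\le Q^{2n}\|\Delta_s\|^2 .$$

*Proof.* For $s\le t<s+n$ we have $\|x_t\|\le CM^2$ and $|e_t|=|b_{t+1}|/\kappa_0\le CM$. The first and second derivatives of $\Phi_{y_t}$ are polynomials in $z$ and $y_te^{-f}$. They are therefore bounded by $Q\ge2$ on the unit ball around $z_t$. The first two bounds follow by induction.

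The remainder $E_k=\|\Delta_{s+k}-J_{s+k}\Delta_s\|$ satisfies $E_0=0$ and

$$E_{k+1}\le QE_k+Q^{2k+1}\|\Delta_s\|^2.$$

Hence $E_k\le Q^{2k}\|\Delta_s\|^2$. $\square$

In the next lemma, the probability of a word refers to the model started from $z$.

**Lemma A.3.** *Let $\mathcal Z\subset\mathcal P\times\mathbb R^3$ be compact, with $b<0$ on $\mathcal Z$.*

*(i) As $j\to\infty$, uniformly over $z\in\mathcal Z$ and $1\le k\le j$, the word $u=(j,k)$ satisfies $f^u>0$ and*

$$\log f^u=2Rj^2+O(j),\qquad\nabla\log f^u=2j^2\nabla R+O(j),\qquad\|\Phi_u(z)\|\le e^{Cj^2}.$$

*Its probability is $\exp\{-kRj^2+O(kj+j\log j)\}$.*

*(ii) Let $\zeta>0$ and let $H$ be large. For each $z\in\mathcal Z$ there is $j\asymp\sqrt{\log H}$ such that $u=(j,1)$ has probability at least $H^{-1/2-\zeta}$ and $f^u>H$.*

*(iii) There is $q_0$ with the following property. Let $\zeta>0$ and let $H$ be large. For each $z\in\Theta\times K$ and $v\in\mathbb R^8$, some word $u$ of length at most $q_0$ has probability at least $H^{-1/2-\zeta}$ and satisfies*

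$$f^u(z)>H,\qquad |v^\top\nabla f^u(z)|\ge\|v\|.$$

*Proof.* (i) Let $(f',a',b')$ be the state after the count $j$. By (2), $f'=-Rj^2+O(j)$, $a'=O(j)$, and $b'\asymp j$ is positive. Likewise $\nabla f'=-j^2\nabla R+O(j)$, and the gradients of $a'$ and $b'$ are $O(j)$. A second application of (2) gives $f^u=b'k^2e^{-2f'}(1+\chi)$, where

$$\chi=\frac{(\omega+\beta f'-a'+b')e^{2f'}+(a'-2b')ke^{f'}}{b'k^2}.$$

Since $R$ is bounded away from zero, $\chi$ and $\nabla\chi$ are $O(e^{-cj^2})$. Taking logarithms gives the two expansions, and the norm bound follows from (2). The count $j$ has log-probability $O(j\log j)$. The count $k$ then has log-probability $kf'-e^{f'}-\log k!$.

(ii) Take the least $j$ with $2Rj^2\ge\log H+(\log H)^{2/3}$, and apply (i).

(iii) Apply Lemma 3.1 to $\Theta\times K$, and choose $w\in W$ with $|v^\top\nabla R^w(z)|\ge c\|v\|$. The word $w$ has probability bounded below, and it maps $\Theta\times K$ into a compact set on which $b<0$. Append the word $(j,1)$ given by (ii) with $\zeta/2$, and call the result $u$. By (i) and the chain rule,

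$$|v^\top\nabla f^u|\ge f^u\{2cj^2-O(j)\}\|v\|\ge\|v\|.\qquad\square$$

**Lemma A.4 (Reset).** *For large $T$ there is an experiment of duration at most $\ell$, with probability at least $\exp(-C\ell^{9/10})$ from every state in $K$, having the following property. Suppose that it succeeds, and let $s\le T$ be the time that follows its last observation. Then*

$$\|x_s-x^*(\theta_0)\|\le1/\ell,\qquad\|\hat x_s(z)-x^*(\theta)\|\le1/\ell$$

*for every $z\in\mathcal C_T$ with $|\omega-\omega_0|+|\beta-\beta_0|\le e^{-T}$.*

*Proof.* Set

$$m=\lceil\ell^{1/4}\rceil,\qquad\Lambda=\exp(\ell^{4/5}),\qquad n=\lceil\ell^{9/10}\rceil .$$

The idea is as follows. A long run of zeros contracts every filter, provided that the filter does not enter the run with an enormous value of $\hat\alpha_t$. We precede the run by four bursts which exclude the four possible sign patterns of such a value.

*Step 1: the experiment.* By (2), along any $k$ consecutive observations with $|e_t|\le1$, the true state satisfies

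$$\|x_{t+k}\|\le C_1(1+\rho^k\|x_t\|). \tag{A.6}$$

Let $K_1$ be a closed ball about the origin that contains $K$ and has radius at least $2C_1$. For $(\mu_1,\mu_2)\in\{-1,1\}^2$, a *cycle* starts in $K_1$ and has three stages.

(a) Require the counts $0,m,m$, and let $\tau$ be the next time. By Lemma A.3(i), this has probability at least $e^{-Cm^3}$, and

$$f_\tau\ge e^{cm^2},\qquad \|x_\tau\|\le e^{Cm^2}.$$

(b) Define signs by $\sigma_\tau=1$ and $\sigma_{t+1}=-\mu_1\mu_2^{t+1}\sigma_t$. Require

$$1\le\sigma_te_t\sqrt{\lambda_t}\le2\qquad\text{for }\tau\le t\le\nu+1,$$

where $\nu$ is the first $t\ge\tau$ with $\lambda_t\le\Lambda$.

(c) Until the state is back in $K_1$, require $y_t=0$ if $\lambda_t\le m$, and $\lambda_t\le y_t\le2\lambda_t$ otherwise.

In stage (b), (A.6) gives $|\alpha_{t+1}|\le e^{Cm^2}=\Lambda^{o(1)}$. By induction, $f_{t+1}=\omega_0+\beta_0f_t+o(1)$ and $\lambda_t\ge c\Lambda^{\beta_0^2}$ throughout this stage. The stage therefore lasts $O(m^2)$ steps, and $\nu>\tau+1$. Each step has probability at least $c$, by Lemma A.1(ii).

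In stage (c) we have $|e_t|\le1$, so this stage also lasts $O(m^2)$ steps. Each of its steps has probability at least $e^{-m}$.

The experiment consists of four cycles, one for each $(\mu_1,\mu_2)$, followed by $n$ zeros. The true state stays bounded during these zeros, so each has probability at least $c$. The duration is $O(m^2)+n\le\ell$, and the probability is at least $\exp\{-C(m^3+n)\}$. Moreover, $\|x_s-x^*(\theta_0)\|\le C\rho^n\le1/\ell$.

Assume from now on that the experiment succeeds, and fix $z$ as in the statement.

*Step 2: what a cycle excludes.* We claim that, in the cycle labelled $(\mu_1,\mu_2)$, it is impossible that

$$\mu_1\mu_2^{t+1}\hat\alpha_{t+1}\ge\Lambda\qquad\text{for all }\tau<t\le\nu. \tag{A.7}$$

For $\tau\le t\le\nu$,

$$\xi_{t+1}(\theta)=\log(1+e_{t+1})-\beta_0\log(1+e_t)+\alpha_{t+1}e_t+O\big(e^{-T}(1+g_t)\big).$$

The second and third terms are $o(\lambda_{t+1}^{-1/2})$, because $\lambda_t/\lambda_{t+1}\ge\Lambda^c$ and $|\alpha_{t+1}|\le\Lambda^{o(1)}$. The last term is also $o(\lambda_{t+1}^{-1/2})$, because $g_t$ and $f_{t+1}$ are $T^{o(1)}$. Hence

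$$\sigma_{t+1}\xi_{t+1}(\theta)\ge\tfrac34\lambda_{t+1}^{-1/2}. \tag{A.8}$$

Lemma A.1 gives $|\hat\alpha_{t+1}|\le CT^6$ and

$$|r_t|\le C(\ell/\lambda_t)^{1/2}=o(1),\qquad\tau\le t\le\nu+1. \tag{A.9}$$

At $t=\tau$ we have $\log(\lambda_\tau/\lambda_{\tau+1})\ge ce^{cm^2}$, which is much larger than $\ell$. The last two terms of (A.1) are then $o(\lambda_{\tau+1}^{-1/2})$. Thus

$$\sigma_{\tau+1}r_{\tau+1}\ge\tfrac12\lambda_{\tau+1}^{-1/2}.$$

Suppose that (A.7) holds and that $\sigma_tr_t\ge\frac12\lambda_t^{-1/2}$ for some $\tau<t\le\nu$. By the choice of signs and (A.9),

$$-\sigma_{t+1}\hat\alpha_{t+1}(e^{r_t}-1)=\big(\mu_1\mu_2^{t+1}\hat\alpha_{t+1}\big)\,\sigma_t(e^{r_t}-1)\ge\tfrac34\Lambda|r_t|.$$

Equations (A.1) and (A.8) then give

$$\sigma_{t+1}r_{t+1}\ge\tfrac34\lambda_{t+1}^{-1/2}+\tfrac14\Lambda\lambda_t^{-1/2}.$$

By induction this holds at $t=\nu$. Since $\lambda_\nu\le\Lambda$, it gives $|r_{\nu+1}|\ge\frac14\Lambda^{1/2}$, contradicting (A.9). The claim follows.

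*Step 3: bounding the filter.* Let $t_0$ be the first time of the experiment. Every count in the experiment is either zero or at least $m$. By Lemma A.1(iii),

$$|\hat e_t|\le E:=\exp(1+3\ell/m),\qquad t_0\le t<s,$$

and $E^2=o(\Lambda)$. Iterating (1) gives

$$\hat\alpha_t=\phi^{\,t-t_0-1}\hat\alpha_{t_0+1}+O(E^2),\qquad t_0<t\le s.$$

Let $t_1$ be the time $\nu+1$ of the fourth cycle. Suppose that $|\phi^{\,t_1-t_0-1}\hat\alpha_{t_0+1}|\ge2\Lambda$. Then, with $\mu_2=\operatorname{sign}\phi$ and a suitable $\mu_1$, we have $\mu_1\mu_2^t\hat\alpha_t\ge\Lambda$ for all $t_0<t\le t_1$. This contradicts Step 2 for the cycle with that label. Therefore

$$|\hat\alpha_t|\le3\Lambda,\qquad t_1\le t\le s.$$

By (A.9), $|\hat f_{t_1}|\le C\log\Lambda$. From then on,

$$|\hat f_{t+1}|\le|\omega|+\beta|\hat f_t|+3\Lambda E.$$

It follows that $\|\hat x_t\|\le C\Lambda E\le\Lambda^2$ at the start of the final run of zeros. That run applies the affine map $\Phi_0$ a total of $n$ times, and so

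$$\|\hat x_s-x^*(\theta)\|\le C\rho^n\Lambda^2\le1/\ell.\qquad\square$$
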